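# THE TOTAL CURVATURE OF NEWTON PATHS AND LEMNISCATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Euler algorithms of Shub and Smale follow the inverse image of a ray under a complex polynomial of degree $d\ge2$. We ask how much such a path turns. For every polynomial its total curvature, averaged over the rays and the $d$ paths, is at most $6\log d$, and this order is sharp. More generally, under a rational map of degree $d\ge 2$, the inverse image of a smooth plane curve of total curvature $\kappa$ has total curvature $O((1+\kappa)\,d\log d)$. Hence the greatest total curvature of a smooth lemniscate has order exactly $d\log d$, where Bézout's theorem gives $d^2$. As an application, for monic polynomials with coefficients of modulus at most one, and for at least half of the starting points on $|z|=3$, Euler's iteration of order about $\log\log d$ follows the path to its end with a universal step size.

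**Key words.** Newton path, Euler iteration, total curvature, lemniscate, rational map

**1.** Shub–Smale (1985), (1986) find a zero of a complex polynomial $f$ by following a curve which $f$ maps into a ray from the origin. We call such a curve a *Newton path*, and we refer to the second of these papers as [S-SII]. Their analysis treats each step as though the path bent there as sharply as univalence allows. It is natural to ask how much the path can bend altogether. We show that the answer, on the average over the paths of any one polynomial, is logarithmic in the degree. No condition number enters.

The total curvature of a regular $C^2$ curve $\gamma$ in $\mathbb C$ is
$$\kappa(\gamma)=\int|d\arg\gamma'|.$$
Let $f$ be a rational map of degree $d$. Its *singular values* are its critical values and $f(\infty)$. Given a regular $C^2$ curve $L$ in $\mathbb C$, remove the singular values from it. Each remaining arc has $d$ lifts in $\mathbb C$, and we write $\kappa(f^{-1}L)$ for the sum of the total curvatures of all these lifts. Throughout, $C$ denotes a universal constant which may change from line to line.

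Suppose first that $f$ is a polynomial. Let $L_\theta$ be the open ray of argument $\theta$, and define the mean total curvature of a Newton path by
$$\bar\kappa(f)=\frac1{2\pi d}\int_0^{2\pi}\kappa(f^{-1}L_\theta)\,d\theta .$$

**THEOREM A.** *For each $d\ge2$, with the supremum taken over polynomials of degree $d$,*
$$\frac\pi4\lfloor\log_2d\rfloor\ \le\ \sup_f\bar\kappa(f)\ \le\ 6\log d .$$

An average leaves room for exceptional rays, such as those passing very near critical values. Our main theorem excludes this, and it applies to all rational maps and all curves.

**THEOREM B.** *For every rational map $f$ of degree $d\ge2$ and every regular $C^2$ curve $L$ in $\mathbb C$,*
$$\kappa(f^{-1}L)\le C\,(1+\kappa(L))\,d\log d .$$

**COROLLARY.** *For $d\ge2$, the supremum of the total curvature over the smooth curves in each of the following classes lies between $\frac12d\lfloor\log_2d\rfloor$ and $Cd\log d$:*

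(a) *the lemniscates $|f|=1$ of polynomials of degree $d$;*

(b) *the lemniscates $|f|=1$ of rational maps of degree $d$;*

(c) *the zero sets of real harmonic polynomials of degree $d$ in the plane.*

Theorem B also covers the paths proposed in Problem 3 of [S-SII] for finding all the zeros. If $f_0,f_1$ are coprime polynomials of degree $d$, the zeros of $(1-t)f_0+tf_1$ trace the inverse image of $[0,1]$ under $f_0/(f_0-f_1)$. When they do not collide, these $d$ paths therefore have combined total curvature at most $Cd\log d$.

Now we return to the algorithms. As in [S-SII], let $P_d(1)$ be the set of monic polynomials of degree $d$ with coefficients of modulus at most $1$, and let
$$E_{k,h,f}(z)=T_k\,f_z^{-1}((1-h)f(z)).$$
Here $f_z^{-1}$ is the inverse branch sending $f(z)$ to $z$, and $T_k$ takes the Taylor polynomial of degree $k$ in $h$. For $k=1$ this is Newton's method with step size $h$. Give the circle $S=\{|z|=3\}$ its uniform probability measure.

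**THEOREM C.** *There is a universal $H>0$ with the following property. For every $f\in P_d(1)$, $d\ge2$, there is a subset of $S$ of measure at least $\frac12$ such that, if $z_0$ is in this subset, $k\ge1$ and*
$$0<h\le H(1+\log d)^{-1/k},$$
*then the iterates $z_n=E_{k,h,f}^n(z_0)$ satisfy, for all $n$,*
$$|f(z_n)|\le e^{-nh/2}|f(z_0)|,\qquad\Big|\arg\frac{f(z_n)}{f(z_0)}\Big|<\frac18 .$$
*They converge to the zero at the end of the Newton path through $z_0$.*

*Remark.* To reach $|f|<\varepsilon$, [S-SII, § 2] takes $h$ of order $(d+|\log\varepsilon|)^{-1/k}$. A constant step size then requires $k$ of order $\max(\log d,\log|\log\varepsilon|)$. By Theorem C the same $O(d+|\log\varepsilon|)$ iterations suffice with $h=H/e$ and $k=\lceil\log(1+\log d)\rceil$, whatever $\varepsilon$ is. This is a statement about these particular iterations, and not a new bound for the complexity of root finding. Methods which aim at guide points on the ray already allow a constant step size; see Kim–Sutherland (1994).

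We indicate how the theorems relate to earlier work. Lengths of these curves have been studied more than their curvature. Eremenko–Hayman (1999) showed that the inverse image of a circle under a rational map has spherical length at most $d$ times that of a great circle. Fryntov–Nazarov (2008) estimated lengths of lemniscates through area integrals of logarithmic derivatives. Roy (2020) bounded the length of a Newton path inside the convex hull of the zeros by $\pi dR$, when the zeros lie in a disc of radius $R$.

For total curvature the standard method is to count tangents in a given direction by Bézout's theorem. Dedieu–Malajovich–Shub (2005) used it to bound the average total curvature of the central path of linear programming, and our question is modelled on theirs. For the curves of the corollary that method gives $O(d^2)$, which is the true order for general real algebraic curves. In Theorem A it gives $O(d)$. We know of no better earlier bounds valid for all $f$. For Gaussian random rational maps, Lerario–Lundberg (2016) showed that the expected number of tangencies between the lemniscate and the meridians is of order $d$.

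The idea of the proofs is as follows. Where a function is close to a power $a(z-c)^n$, its Newton paths are nearly straight. Proposition 1 bounds the total deviation from this model; it is a relative of the $L\log L$ inequality of Calderón–Zygmund (1952). Applied to $f$, it gives the upper bound of Theorem A. For Theorem B we apply it to $f'$, and transfer the information to the given curve by a Riccati equation. There we count the critical points which obstruct a lift as Shub and Smale do, and we divide the curve according to the nearest obstruction, an idea taken from Kim–Martens–Sutherland (2018).

**2.** In this section we prove the basic integral estimate and Theorem A.

Let $c_1,\dots,c_N$ be points of $\mathbb C$, with repetitions allowed. For $z$ different from all of them put $r_j=|z-c_j|$. Let $\chi_{jk}=1$ if $|c_k-c_j|\le r_j$, and $\chi_{jk}=0$ otherwise. Define
$$n_j=\sum_k\chi_{jk},\qquad \eta_j=\sum_k\Big|\frac{z-c_j}{z-c_k}-\chi_{jk}\Big|=\sum_k\frac{\min(r_j,|c_k-c_j|)}{r_k},\tag{1}$$
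$$M(z)=\sum_j\frac1{r_j^2}\min\Big(1,\frac{2\eta_j}{n_j}\Big).$$
We write $dA$ for area.

**PROPOSITION 1.** $\displaystyle\int_{\mathbb C}M\,dA\le12\pi N\log N$.

*Proof.* We show that each term of $M$ has integral at most $12\pi\log N$. Take $j=1$ and $c_1=0$. Write $|z|=e^s$ and $|c_k|=e^{s_k}$, ordered so that $-\infty=s_1\le\dots\le s_N$. Then $n_1=n(s)=\#\{k:s_k\le s\}$.

The mean of $\eta_1$ on the circle $|z|=e^s$ is $\sum_k\Phi(|s-s_k|)$, where $\Phi(\infty)=0$ and
$$\Phi(t)=\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{|e^t-e^{i\phi}|}=\sum_{l\ge0}\binom{2l}{l}^216^{-l}e^{-(2l+1)t}.$$
The series comes from Parseval's formula for $(1-x)^{-1/2}$. Put $\Phi_1(t)=\int_t^\infty\Phi$ and $\beta=\Phi_1(0)$. Termwise comparison gives $\Phi_1\le\Phi$. Since $\binom{2l}l^216^{-l}\le1/(\pi l)$ for $l\ge1$,
$$\beta\le1+\frac{2-2\log2}\pi<1.2 .$$

By concavity, the mean of $\min(1,2\eta_1/n_1)$ on the circle is at most
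$$\frac2{n(s)}\sum_{k\le n(s)}\Phi(s-s_k)+\min\Big(1,\frac2{n(s)}\sum_{k>n(s)}\Phi(s_k-s)\Big).\tag{2}$$
The first term has integral over $s\in\mathbb R$ at most $2\beta\sum_{k=2}^N1/k\le2\beta\log N$.

For the second, let
$$m(s)=n(s)+\frac1\beta\sum_{k>n(s)}\Phi_1(s_k-s).$$
The jumps cancel, so $m$ is absolutely continuous. Also $1\le m\le N$, and almost everywhere
$$m'=\frac1\beta\sum_{k>n(s)}\Phi(s_k-s),\qquad m\le n+m'.$$
The second term of (2) is therefore
$$\min\Big(1,\frac{2\beta m'}n\Big)\le(1+2\beta)\frac{m'}{n+m'}\le(1+2\beta)\frac{m'}m,$$
and its integral is at most $(1+2\beta)\log N$. Since $dA/|z|^2=ds\,d\phi$ and $1+4\beta<6$, the proposition follows. Q.E.D.

*Proof of Theorem A.* Let $g=f'/f$. Parametrize a Newton path by $f(z(t))=e^{t+i\theta}$. Then $\dot z=1/g$ and $\ddot z/\dot z=-g'/g^2$. Also $dt\,d\theta=|g|^2dA$. Hence
$$J(f):=2\pi d\,\bar\kappa(f)=\int_{\mathbb C}\Big|\operatorname{Im}\frac{g'}{g^2}\Big|\,|g|^2\,dA .\tag{3}$$

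Take the $c_j$ to be the zeros of $f$, and put $g_j=(z-c_j)g$. Then
$$-\frac{g'}{g^2}|g|^2=\sum_j\frac1{r_j^2}\,\frac{\overline{g_j}}{g_j}.$$
By (1), $|g_j-n_j|\le\eta_j$, and so $|\sin\arg g_j|\le\eta_j/n_j$. It follows that
$$|\operatorname{Im}(\overline{g_j}/g_j)|=|\sin(2\arg g_j)|\le\min(1,2\eta_j/n_j).$$
The integrand of (3) is thus at most $M$, and Proposition 1 gives $\bar\kappa(f)\le6\log d$.

For the lower bound we begin with $f=z^a(z-1)^b$, where $a,b\ge1$ and $a+b=d$. All its critical points are real. The path leaving $1$ in the direction $\alpha$, $0<|\alpha|<\pi$, satisfies
$$a\arg z+b\arg(z-1)=b\alpha .$$
It does not return to the real axis, and its tangent $1/g\sim z/d$ has limiting direction $b\alpha/d$ at infinity. So its total curvature is at least $a|\alpha|/d$. Since $d\theta=b\,d\alpha$, these paths contribute at least $\pi^2ab/d$ to $J$. By symmetry so do the paths leaving $0$. Thus
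$$J(z^a(z-1)^b)\ge2\pi^2ab/d .$$

Next let $f_1,f_2$ have degrees $a,b$, and consider $f_1(z/\epsilon)f_2((z-1)/\epsilon)$ as $\epsilon\to0$. The measure integrated in (3) is invariant under affine changes of $z$. Divide the plane into $|z|<\sqrt\epsilon$, $|z-1|<\sqrt\epsilon$ and the rest, with respective coordinates $z/\epsilon$, $(z-1)/\epsilon$ and $z$. In these coordinates the logarithmic derivative converges, locally uniformly off a finite set, to that of $f_1$, of $f_2$ and of $z^a(z-1)^b$. Write $j_d=\pi^{-2}\sup_{\deg f=d}J(f)$. Fatou's lemma gives
$$j_{a+b}\ge j_a+j_b+\frac{2ab}{a+b}.\tag{4}$$

We claim that $j_d\ge\frac d2\lfloor\log_2d\rfloor$ for $d\ge2$, with a surplus of at least $1/d$ when $d$ is odd. From (4), $j_2\ge1$ and $j_3\ge7/3$. For $d\ge4$ use (4) with $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. If $d$ is even, its last term is $d/2$ and the claim follows by induction. If $d$ is odd, that term is $d/2-1/(2d)$. But then one of $a,b$ is odd, and it brings a surplus of at least $2/(d+1)\ge3/(2d)$. This proves the claim, and $\sup\bar\kappa=\pi j_d/(2d)$ gives the theorem. Q.E.D.

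**3.** This section is devoted to Theorem B and its corollary. We use Bieberbach's inequality in the following form: if $\varphi$ is univalent on a disc of radius $r$, then $|\varphi''/\varphi'|\le4/r$ at the center.

Let $f$ be rational of degree $d\ge2$. From now on $c_1,\dots,c_N$ are the finite zeros and poles of $f'$, listed with multiplicity, and $M$ is formed from them. Then $1\le N\le4d$, so
$$\int_{\mathbb C}M\,dA\le Cd\log d.\tag{5}$$
Write
$$G=\frac{f''}{f'}=\sum_k\frac{e_k}{z-c_k},\qquad e_k=\pm1 .$$
If $f'$ were a power $a(z-c)^\nu$, we would have $G'+G^2/\nu=0$. The next proposition shows that $M$ controls the error in an equation of this kind, in spite of the mixed signs.

**PROPOSITION 2.** *For each $z$ different from the $c_k$ there is a real number $t\in[-\frac12,1]$ such that*
$$|G'(z)+tG(z)^2|\le30M(z).$$

*Proof.* Choose $j$ to minimize $\eta_j/n_j$, and write $c,r,n,\eta,\chi_k$ for $c_j,r_j,n_j,\eta_j,\chi_{jk}$. If $\eta/n\ge1/8$, then $|G'|\le\sum r_k^{-2}\le4M$ and we take $t=0$. So suppose $\eta<n/8$.

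Call $k$ *inner* if $\chi_k=1$. Each of the $n$ inner indices has $r_k\le2r$ and $\eta_k/n_k\ge\eta/n$. Their terms in $M$ give
$$\eta/r^2\le2M.\tag{6}$$

Call $k$ *near* if $r_k<r/3$, and consider such a $k$. Each of the $n_k$ indices $l$ with $|c_l-c_k|\le r_k$ has $r_l\le2r_k$ and $|c_l-c|>r/3$. It therefore contributes at least $r/(6r_k)$ to $\eta$. Hence
$$n_k\le6\eta r_k/r\le2\eta<n/4 .$$
So at least $3n/4$ inner indices $l$ have $|c_l-c_k|>r_k$, and each of these contributes at least $r_k/(2r)$ to $\eta_k$. It follows that $\eta_k/n_k\ge n/(16\eta)>1/2$. Consequently
$$\sum_{k\text{ near}}r_k^{-2}\le M.\tag{7}$$

Put $x_k=(z-c)/(z-c_k)$, and let $\nu$ be the integer $\sum e_k\chi_k$. Then
$$(z-c)^2G'+\nu=-\sum_k e_k(x_k^2-\chi_k).$$
If $k$ is near, $|x_k^2-\chi_k|\le2r^2/r_k^2$. Otherwise $|x_k|\le3$ and $|x_k^2-\chi_k|\le4|x_k-\chi_k|$. From (1), (6) and (7),
$$\Big|G'+\frac\nu{(z-c)^2}\Big|\le\frac{4\eta}{r^2}+2M\le10M .$$
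If $|\nu|\le10\eta$, this and (6) give $|G'|\le30M$, and again we take $t=0$.

If $|\nu|>10\eta$, we use $|(z-c)G-\nu|\le\eta$ to obtain
$$\Big|\frac{G^2}\nu-\frac\nu{(z-c)^2}\Big|\le\frac{3\eta}{r^2}\le6M .$$
Thus $t=1/\nu$ serves, provided that $\nu\ne-1$.

Suppose then that $\nu=-1$, so that $\eta<1/10$. On the circle $|\zeta-c|=r$ we can factor
$$f'(\zeta)=\frac a{\zeta-c}\prod_k(1-u_k)^{e_k},\qquad a\neq0 .$$
Here $u_k=(c_k-c)/(\zeta-c)$ for inner $k$, and $u_k=(\zeta-c)/(c_k-c)$ for the others. Since $r_k\le2\max(r,|c_k-c|)$, we have $\sum|u_k|\le2\eta<1/5$. So the product has positive real part, and $\oint f'\,d\zeta\ne0$. This is impossible because $f$ is single valued. Q.E.D.

The exclusion of $t=-1$ is what allows us to apply the following lemma.

**LEMMA 1.** *Let $p$ be a complex valued $C^1$ function on an interval of any length, and put*
$$e(\tau)=\min_{1/2\le a\le2}|p'(\tau)-p(\tau)+ap(\tau)^2|.$$
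*Then*
$$\int|\operatorname{Im}p|\,d\tau\le9+36\int e\,d\tau .$$

*Proof.* Let $\operatorname{Arg}$ be the principal argument, and define
$$V(p)=\min(1,4|p|)\,(\pi+1-|\operatorname{Arg}p|),\qquad V(0)=0 .$$
Then $0\le V\le\pi+1$, and $V$ is Lipschitz on $\mathbb C$ with constant $18$.

Fix $a\in[\frac12,2]$. Along the vector field $p-ap^2$, the forward derivative of $|\operatorname{Arg}p|$ at $p\ne0$ is $-a|\operatorname{Im}p|$. This includes real $p$, where the field is real. The derivative of $|p|$ is $|p|(1-a\operatorname{Re}p)$, which is at least $|p|/2$ when $|p|\le\frac14$.

So the forward derivative of $V$ along the field is $a|\operatorname{Im}p|$ for $|p|\ge\frac14$, and at least $2|p|$ for $|p|<\frac14$. In both cases it is at least $\frac12|\operatorname{Im}p|$. Choosing at each $\tau$ the minimizing $a$, we get
$$\frac d{d\tau}V(p(\tau))\ge\tfrac12|\operatorname{Im}p|-18e$$
almost everywhere. Integration finishes the proof. Q.E.D.

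*Proof of Theorem B.* We proceed in four steps.

*Step 1. Reduction to a graph.* By monotone convergence we may take the parameter interval of $L$ to be compact. Cut $L$ into at most $1+200\kappa(L)$ arcs of total curvature at most $1/200$. Take one arc, rotate the target so that one of its tangents is horizontal, and extend the arc by tangent half lines. It becomes a $C^1$, piecewise $C^2$ graph
$$w(x)=x+i\ell(x),\quad x\in\mathbb R,\qquad|\ell'|\le\tfrac1{100},\qquad\int|\ell''|\le\tfrac1{100}.$$
It suffices to prove $\kappa(f^{-1}L)\le Cd\log d$ when $L$ is such a graph. By small vertical translations and Fatou's lemma, we may also assume that $L$ contains no singular value. It then has $d$ lifts $\gamma$.

*Step 2. Division into $O(d)$ pieces.* Let $\Sigma$ consist of $\infty$ and the critical points of $f$ on the sphere. Fix a lift $\gamma$. For each $x$, lift the two vertical half lines issuing from $w(x)$, starting at $\gamma(x)$ and stopping if the lift reaches $\Sigma$. Let $Y_\gamma$ be the finite set of values $v$ at which a stop occurs.

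A pair $(\gamma,v)$ with $v\in Y_\gamma$ determines a point $c\in\Sigma$, together with one of the $\deg_cf$ local lifts at $c$ of the vertical segment from $v$ to $L$. By uniqueness of lifting, these data determine $(\gamma,v)$ in turn. The Riemann–Hurwitz formula therefore gives
$$\sum_\gamma\#Y_\gamma\le\sum_{c\in\Sigma}\deg_cf\le4d.\tag{8}$$

For each $v\in Y_\gamma$, remove from $\mathbb C$ the closed vertical half line which starts at $v$ and points away from $L$. On the remaining domain $\Omega_\gamma$, vertical lifting defines a holomorphic inverse branch $\varphi_\gamma:\Omega_\gamma\to\mathbb C$. It is univalent, and its image contains no $c_k$. The images for different $\gamma$ are disjoint, as one sees by lifting a vertical segment back to $L$. Also $Y_\gamma$ is not empty, since otherwise $\varphi_\gamma$ would be affine and $d=1$.

For $v\in Y_\gamma$ let $x_v=\operatorname{Re}v$ and $\delta_v=|v-w(x_v)|>0$. Put
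$$\rho(x)=\min_{v\in Y_\gamma}\big(|x-x_v|+\delta_v\big).$$
The distance from $w(x)$ to the removed half lines is at least $0.99\rho(x)/\sqrt2$. So $\Omega_\gamma$ contains the disc of radius $\rho(x)/2$ about $w(x)$. Writing $\varphi=\varphi_\gamma$, we obtain
$$\Big|\frac{\varphi''}{\varphi'}(w(x))\Big|\le\frac8{\rho(x)}.\tag{9}$$

The function $\rho$ is piecewise linear with slopes $\pm1$. Its local minima occur only at points $x_v$ with $\rho(x_v)=\delta_v$. Hence it has at most $2\#Y_\gamma$ maximal intervals of linearity, which we call the *pieces* of $\gamma$. By (8) there are at most $8d$ pieces in all. Since
$$\kappa(\gamma)\le\kappa(L)+\int|d\arg\varphi'(w(x))|,\tag{10}$$
it remains to estimate the last integral on each piece.

*Step 3. One piece.* Replacing $f$ and $L$ by $\pm(f-v)$ and $\pm(L-v)$ changes neither $G$ nor $M$. So we may assume that the piece runs from $0$ to $X\le\infty$, and that on it $\rho(x)=x+\delta$ with $\delta=|\ell(0)|$. By (9), the parts $x\le100\delta$ and $x\ge X/2$ contribute at most $C$. We are left with $I=(100\delta,X/2)$, which we assume nonempty.

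Consider the rectangle, or half strip,
$$R=\Big\{\omega:\ \log(100\delta)-\tfrac12<\operatorname{Re}\omega<\log\tfrac X2+\tfrac12,\quad|\operatorname{Im}\omega|<\tfrac14\Big\}.$$
If $x+iy\in\exp R$, then $58\delta<x<X$ and
$$|y-\ell(x)|\le x\tan\tfrac14+\delta+\tfrac x{100}<\tfrac12\rho(x).$$
Thus $\exp R$ lies in $\Omega_\gamma$, and in the open vertical strip over the piece. The map $\psi(\omega)=\varphi(e^\omega)$ is univalent on $R$. Moreover *the sets $\psi(R)$ belonging to different pieces, of the same lift or of different lifts, are disjoint.*

Define on $R$
$$p(\omega)=G(\psi(\omega))\,\psi'(\omega)=-\frac d{d\omega}\log\varphi'(e^\omega).$$
Logarithmic differentiation of $f'(\psi)\psi'=e^\omega$ gives $\psi''/\psi'=1-p$. Therefore, for every $t$,
$$p'-p+(1+t)p^2=\big(G'(\psi)+tG(\psi)^2\big)\psi'^2 .$$
By Proposition 2, Lemma 1 applies on each horizontal line of $R$ with $e\le30M(\psi)|\psi'|^2$. Integrating over these lines and changing variables, we find
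$$\int_R|\operatorname{Im}p|\,dA\le C+C\int_{\psi(R)}M\,dA.\tag{11}$$

For $x\in I$ write $\log w(x)=\omega(x)=\tau(x)+i\theta(x)$. Here $|\ell(x)|\le x/50$. Hence $\tau$ is increasing, the disc of radius $\frac15$ about $\omega(x)$ lies in $R$, and $|p(\omega(x))|\le9$ by (9). Since $d\arg\varphi'=-\operatorname{Im}(p\,d\omega)$,
$$\int_I|d\arg\varphi'(w(x))|\le\int_I|\operatorname{Im}p(\omega(x))|\,d\tau+9\int_I|d\theta|.\tag{12}$$

The function $\operatorname{Im}p$ is harmonic, so $|\operatorname{Im}p(\omega(x))|$ is at most the mean of $|\operatorname{Im}p|$ over the disc just mentioned. A given point of $R$ belongs to these discs for a set of $\tau$ of length at most $\frac25$. So the first term on the right of (12) is at most $\frac{10}\pi\int_R|\operatorname{Im}p|\,dA$.

For the second term put $u=\ell'-\ell/x$. Then $(\tan\theta)'=u/x$ and $u'=\ell''-u/x$. Thus $|u|'\le|\ell''|-|u|/x$ almost everywhere, and
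$$\int_I|d\theta|\le\int_I\frac{|u|}x\,dx\le|u(100\delta)|+\int|\ell''|<1 .$$
Together with (11), this shows that the piece contributes at most $C+C\int_{\psi(R)}M\,dA$.

*Step 4. Summation.* There are at most $8d$ pieces, and the sets $\psi(R)$ are disjoint. So (10) and (5) give
$$\sum_\gamma\kappa(\gamma)\le Cd+C\int_{\mathbb C}M\,dA\le Cd\log d .$$
Q.E.D.

*Proof of the corollary.* The upper bounds are Theorem B for the unit circle and the real line.

By Theorem A there are a polynomial $f$ of degree $d$ and an angle $\theta$ with $\kappa(f^{-1}L_\theta)>\frac12d\lfloor\log_2d\rfloor$. This inequality already holds for finitely many disjoint compact segments of $L_\theta$ free of singular values. It persists under $C^2$ small perturbations of these segments. So it holds for some line, and for some large circle, containing no critical value. An affine change of the target takes the line to the real axis, or the circle to the unit circle. Q.E.D.

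**4.** Here we prove Theorem C. The point is that an Euler step moves sideways only in proportion to the curvature of the nearby paths.

**LEMMA 2.** *There is a universal $C_1\ge1$ with the following property. Let $\psi$ be univalent on $D=\{|\omega|<\frac18\}$, and put $q=\psi''/\psi'$. If $k\ge1$ and $0<h\le1/C_1$, then $T_k\psi(\log(1-h))=\psi(\Delta)$ for some $\Delta\in D$ with*
$$|\Delta-\log(1-h)|\le(C_1h)^{k+1},\qquad|\operatorname{Im}\Delta|\le(C_1h)^{k+1}\int_D|\operatorname{Im}q|\,dA .$$

*Proof.* On $D'=\{|\omega|<\frac1{16}\}$ we have $|q|\le64$. Put $q_0=\operatorname{Re}q(0)$ and $\mu=\sup_{D'}|q-q_0|\le128$. The mean value property of $\operatorname{Im}q$ and Schwarz's integral formula give $\mu\le C\int_D|\operatorname{Im}q|\,dA$.

For any holomorphic $u$ on $D'$ with $|u|\le256$, define $\psi_u$ by
$$\psi_u''=u\psi_u',\qquad\psi_u(0)=0,\qquad\psi_u'(0)=1 .$$
On the disc of radius $r=1/1024$ we have $|\psi_u'-1|<\frac12$. So $\psi_u$ is univalent there, its image covers the disc of radius $r/2$, and its inverse has Lipschitz constant $2$.

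The function $F_u(h)=\psi_u(\log(1-h))$ satisfies $|F_u(h)|\le3|h|$ for complex $|h|\le r/2$. By Cauchy's estimates,
$$|F_u(h)-T_kF_u(h)|\le2(2h/r)^{k+1}\qquad(0<h\le r/4).$$
For $h$ below a universal constant, $\Delta(u)=\psi_u^{-1}(T_kF_u(h))$ is therefore defined, and
$$|\Delta(u)-\log(1-h)|\le4(2h/r)^{k+1}.\tag{13}$$
Since $\psi$ is an affine function of $\psi_q$, we may take $\Delta=\Delta(q)$. This gives the first inequality.

The number $\Delta(q_0)$ is real, which settles the second inequality if $\mu=0$. Otherwise $\lambda\mapsto\Delta(q_0+\lambda(q-q_0))$ is holomorphic for $|\lambda|<192/\mu$. By (13) and Schwarz's lemma,
$$|\operatorname{Im}\Delta|\le|\Delta(q)-\Delta(q_0)|\le\mu\,(2h/r)^{k+1}.$$
Q.E.D.

*Proof of Theorem C.* The zeros of $f$ lie in $|z|<2$, so
$$\operatorname{Re}\frac{zf'(z)}{f(z)}\ge\frac d{1+2/|z|}\qquad(|z|\ge2).$$
It follows that a Newton path crosses $S$ at most once, and continues outward from $S$ to infinity. It also follows that the continuous argument $\sigma=\arg f$ identifies $S$ with $\mathbb R/2\pi d\mathbb Z$. The uniform measure of $S$ is at most $\frac53$ times the probability measure $d\sigma/(2\pi d)$.

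Let $\gamma_\sigma$ be the Newton path through the point $\sigma$ of $S$. Call $\sigma$ *singular* if this path, followed inward, meets a critical point before $f$ vanishes. At most $\deg_cf$ paths descend into a critical point $c$, so there are at most $2(d-1)$ singular $\sigma$. The other $\gamma_\sigma$ are lifts of whole rays, and they include all the lifts of almost every ray. Hence the mean of $\kappa(\gamma_\sigma)$ with respect to $d\sigma/(2\pi d)$ is $\bar\kappa(f)$. By Theorem A,
$$W(\sigma)=\int_{-1/4}^{1/4}\kappa(\gamma_{\sigma+\theta})\,d\theta$$
has mean at most $3\log d$.

Discard those $\sigma$ which are within $\frac14$ of a singular one, and those with $W(\sigma)>30\log d$. The uniform measure of the discarded set is at most $\frac53\big(\frac1{2\pi}+\frac1{10}\big)<\frac12$.

Let $z_0$ correspond to one of the remaining $\sigma$. For $|\theta|<\frac14$, let $\psi(t+i\theta)$ be the point of $\gamma_{\sigma+\theta}$ at which $f=f(z_0)e^{t+i\theta}$. Then $\psi$ is holomorphic and univalent on the strip $|\operatorname{Im}\omega|<\frac14$, and $\psi(0)=z_0$. It takes horizontal lines to Newton paths, so the integral of $|\operatorname{Im}(\psi''/\psi')|$ over the strip is $W(\sigma)$. By the definition of Euler's iteration,
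$$E_{k,h,f}(\psi(\omega))=T_k\psi(\omega+\log(1-h)).$$

Take $H=1/(240C_1^2)$. The hypothesis on $h$ gives
$$(C_1h)^{k+1}\le\frac h{240(1+\log d)} .$$
Put $\omega_0=0$, and suppose that $z_j=\psi(\omega_j)$ with $|\operatorname{Im}\omega_j|<\frac18$ for $j\le n$. Apply Lemma 2 on the discs of radius $\frac18$ about these $\omega_j$. We get $z_{n+1}=\psi(\omega_{n+1})$, and
$$\operatorname{Re}\omega_{j+1}\le\operatorname{Re}\omega_j-h/2\qquad(j\le n).$$
So no point lies in more than $1+1/(2h)\le1/h$ of the discs. Summing the second inequality of Lemma 2,
$$|\operatorname{Im}\omega_{n+1}|\le\frac h{240(1+\log d)}\cdot\frac{W(\sigma)}h<\frac18 .$$
The induction continues for all $n$, and both inequalities of the theorem follow.

Finally, the image under $\psi$ of the part of the strip where $\operatorname{Re}\omega<-T$ is connected, and $|f|<e^{-T}|f(z_0)|$ on it. As $T\to\infty$ it shrinks to a single zero of $f$. This zero is both the limit of the $z_n$ and the end of $\gamma_\sigma$. Q.E.D.

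**5.** We close with some questions which the proofs leave open.

(1) We have found the order of $\sup\bar\kappa$ but not the constant. For $z^2-1$ the Newton paths off the axes are arcs of hyperbolas, and $\bar\kappa=\pi/4$. The construction in § 2 gains this amount each time the degree doubles. Is $\bar\kappa(f)\le\frac\pi4\log_2d$ for every polynomial?

(2) Theorem B bounds the $d$ lifts together. For a single Newton path it gives $O(d\log d)$. Can the logarithm be removed in that case?

(3) We do not know whether the factor $(1+\log d)^{-1/k}$ in Theorem C is necessary. The proof ignores cancellation between turns to the left and to the right. On the other hand it uses the reality of $\Delta(q_0)$, which the modified iterations $\mathrm{GEM}_k$ of [S-SII] need not have.

(4) Newton paths and linear homotopies make sense for polynomial maps of $\mathbb C^n$. For fixed $n$, is their mean total curvature bounded by a power of the logarithm of the degree? Proposition 1 rests on partial fractions, and we see no substitute for them in several variables.
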